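# Analysis of Inverse Reinforcement Learning with the Fewest Reward Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse reinforcement learning (IRL) looks for rewards that explain observed behavior. Melo, Lopes and Ferreira proved that the rewards whose optimal actions are exactly the demonstrated ones are dense in the Ng–Russell solution set. Their theorem uses one parameter per state-action pair and can fail in a linear reward class. This paper determines how many features the theorem needs. For demonstrations with $m$ state-action pairs on a given set of states, $2m$ explicit features suffice, whatever the size of the decision problem. They give a closed-form solution for all dynamics. They give density for all dynamics if every state is observed, and for almost all dynamics otherwise. With $2m-1$ features, almost no demonstration has a solution once the number of actions is large. This holds for every positive discount factor, even if the features are designed for dynamics known up to an arbitrarily small random perturbation. For uniformly random dynamics, the best solvable fraction with $K$ actions is $1/K$ up to logarithmic factors.

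## 1 Introduction

In inverse reinforcement learning (IRL), a learner observes an agent in a Markov decision problem (MDP) and seeks a reward under which the observed behavior is optimal. Ng and Russell [18] described all such rewards by linear inequalities. These inequalities are always satisfied by the zero reward, which explains nothing. Melo, Lopes and Ferreira [15] therefore required the optimal actions to be *exactly* the demonstrated ones. Their main theorem shows that such strict solutions exist and that their closure is the Ng–Russell set.

Later work has studied the estimation of the solution set [16, 17], partial coverage [11] and suboptimal demonstrators [9]. The density of strict solutions has also been used to identify transition kernels [3].

Many IRL methods, however, search only the span of a few features [1, 18]. As pointed out in [15], a strict solution may then fail to exist. Criteria are known for particular restricted models [5, 10], but they do not say how small a model can be while retaining the theorem of [15].

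We answer this question in two steps. First, the theorem holds in an explicit class of dimension $2m$, where $m$ is the number of demonstrated state-action pairs. It also extends to incomplete demonstrations for almost all dynamics (Theorem 4). For deterministic policies with $N$ states and $K$ actions, $2N$ parameters thus replace $NK$.

The second and main step shows that $2m$ is a sharp threshold (Theorem 8). In any smaller class, the fraction of demonstrations with a strict solution tends to zero as $K$ grows, provided the dynamics contain some random noise. For deterministic policies, the best lower bound that we can extract from earlier work is $N+1$, from the theory of polytope projections [14, 20, 21]. That bound is attained when the discount factor is zero. We show that the threshold is $2N$ for every positive discount factor.

The analysis gives three further results:

- One more feature yields a single class that serves all sets of observed states.
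- For deterministic demonstrations on $n$ states, $2n$ features are necessary in the worst case as soon as $K\ge4n$.
- Perturbed (Boltzmann) observations cannot be compressed in this way. Each perturbed state requires $K-1$ features, and $K$ additional features per such state suffice.

## 2 Background

We first fix the notation for MDPs and state the geometric result used in the lower bound.

### 2.1 Markov Decision Problems

An MDP has a set $\mathcal X$ of $N\ge2$ states, a set $\mathcal A$ of $K\ge2$ actions, a transition kernel $\mathsf P$, a reward $r:\mathcal X\times\mathcal A\to\mathbb R$ and a discount factor $\gamma$. Unless stated otherwise, $0<\gamma<1$. The *row* $\mathsf P_{xa}$ belongs to the simplex $\Delta$ of distributions on $\mathcal X$, and we write $\mathsf P_{xa}V=\sum_y\mathsf P_{xa}(y)V(y)$. "Almost every $\mathsf P$" refers to Lebesgue measure on $\Delta^{\mathcal X\times\mathcal A}$.

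### 2.2 Optimal Policies

The Bellman equation has a unique solution. Equivalently, every reward has a unique representation

$$r(x,a)=V(x)-\gamma\mathsf P_{xa}V+A(x,a),\qquad \max_aA(x,a)=0\ \text{ for all }x. \tag{1}$$

This is the parameterization used in [15]. The optimal value $V$ and the advantage $A$ are continuous, piecewise linear functions of $r$. The *greedy* actions at $x$ are the zeros of $A(x,\cdot)$. They do not change if $r$ is multiplied by a positive number or shifted by a constant.

**Lemma 1.** *Suppose that $r$ and $r'$ share a greedy action at every state. Then, for all $\varepsilon>0$, the greedy actions of $r+\varepsilon r'$ are those that are greedy for both.*

**Proof:** The function $A+\varepsilon A'$ is nonpositive and has a zero at every state. By uniqueness in (1), it is the advantage of $r+\varepsilon r'$. □

### 2.3 Cuts of Point Sets

Let $Y$ be a family of at most $M$ points in $\mathbb R^d$, with repetitions allowed. A *cut* of $Y$ is the subfamily on which some affine function is positive. By the Sauer–Shelah lemma, a $D$-dimensional space of functions on $M$ points has at most $(M+1)^D$ positivity sets. In particular, there are at most $(M+1)^{d+1}$ cuts.

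We use Matoušek's shallow cutting lemma [12] in its dual form.

**Shallow cutting lemma.** *For every integer $j\ge1$ there are at most $C_d\lceil M/j\rceil^{\lfloor d/2\rfloor}$ subfamilies of $Y$, called containers, each of size at most $2j$, such that every cut of size at most $j$ lies in a container.*

The original form covers the $(\le j)$-level of $M$ hyperplanes by that many simplices, each crossed by at most $j$ hyperplanes. A container consists of the hyperplanes that cross a simplex or pass below it, and upper and lower half-spaces are treated separately. General position is not needed, because every cut survives a small perturbation of the points.

## 3 Inverse Reinforcement Learning

This section defines the solution sets and reviews the results closest to ours.

### 3.1 Demonstrations and Solution Sets

**Definition 2 (Demonstration).** *A demonstration $\pi$ consists of a nonempty set $O\subseteq\mathcal X$ of observed states and a nonempty set $B_x\subseteq\mathcal A$ for each $x\in O$. Its shape is $(|B_x|)_{x\in O}$ and its size is $m=\sum_x|B_x|$. It is complete if $O=\mathcal X$, and deterministic if every $B_x$ is a singleton.*

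We write $B=\{(x,a):x\in O,\ a\in B_x\}$. A complete demonstration corresponds to an optimal policy in the sense of [15], namely the policy that is uniform on each $B_x$.

Let $\hat{\mathcal R}_\pi$ be the closed set of rewards for which every pair in $B$ is greedy. Let $\mathcal R_\pi$ be the set of *strict solutions*, whose greedy set at each $x\in O$ equals $B_x$.

### 3.2 Solution Characterization of Melo, Lopes and Ferreira

For complete $\pi$, the set $\hat{\mathcal R}_\pi$ is the Ng–Russell set, and Theorem 3 of [15] states that $\hat{\mathcal R}_\pi=\mathrm{cl}(\mathcal R_\pi)$.

A *class* is a linear space $\mathcal L$ of rewards. We study the identity

$$\hat{\mathcal R}_\pi\cap\mathcal L=\mathrm{cl}(\mathcal R_\pi\cap\mathcal L). \tag{2}$$

We say that $\mathcal L$ *fits* $\pi$ if $\mathcal R_\pi\cap\mathcal L\neq\emptyset$. The left side of (2) contains zero, so (2) fails whenever $\mathcal L$ does not fit $\pi$.

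### 3.3 IRL with Parameterized Rewards

For state-only rewards, Komanduru and Honorio [10] distinguish problems with strict solutions from those without, and assume the former case in their guarantees. Cao, Cohen and Szpruch [5] give an existence criterion for entropy-regularized agents. Rolland et al. [19] give rank conditions for identifiability. Metelli et al. [16] show that restricted solution sets can be unstable. Abel et al. [2] ask which tasks can be expressed by Markov rewards, without restricting the dimension.

The closest results on dimension come from convex geometry. When $\gamma=0$, the fitted demonstrations correspond to faces of a Minkowski sum. The class

$$r(x,a)=\theta_xa-\theta_0a^2,\qquad a\in\{1,\dots,K\}, \tag{3}$$

then fits all deterministic policies with $N+1$ features [14, Theorem 2.6].

For $K\ge3$, the obstructions of Sanyal [21], Rörig and Sanyal [20], and Matschke, Pfeifle and Pilaud [14, Theorem 1.4] show that $N+1$ features are necessary. They apply to every MDP, because the polytope of occupancy measures for a fully supported initial distribution is combinatorially a product of simplices. Since they use only this combinatorial type, they cannot give more than $N+1$.

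## 4 Characterization of the Smallest Reward Class

We begin with a condition under which a reward can be approximated by strict solutions inside its class. We then construct a class of dimension $2m$ and show that no smaller class can replace it.

### 4.1 Regular Rewards in a Restricted Class

Let $r\in\mathcal L$, and let $Z$ be the zero set of its advantage. Call $r$ *regular* if the following linear map is onto:

$$T_{\mathsf P,Z}:\mathcal L\times\mathbb R^{\mathcal X}\to\mathbb R^Z,\qquad (r',V')\mapsto\big(r'(x,a)-V'(x)+\gamma\mathsf P_{xa}V'\big)_{(x,a)\in Z}.$$

**Lemma 3.** *Fix $\mathcal L$ and $\gamma$.*

*(i) Every regular $r\in\hat{\mathcal R}_\pi\cap\mathcal L$ belongs to $\mathrm{cl}(\mathcal R_\pi\cap\mathcal L)$.*

*(ii) For almost every $\mathsf P$, every $r\in\mathcal L$ with nonconstant optimal value is regular.*

**Proof:** (i) Choose $(r',V')$ whose image is $-1$ at the pairs of $Z\setminus B$ with an observed state, and $0$ on the rest of $Z$. Put $A'(x,a)=r'(x,a)-V'(x)+\gamma\mathsf P_{xa}V'$. For small $\varepsilon>0$, the function $A+\varepsilon A'$ is nonpositive. Its zero set is $B_x$ at observed states and is unchanged at the others. By (1), $r+\varepsilon r'\in\mathcal R_\pi$.

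(ii) Fix $Z$. Consider $T_{\mathsf P,Z}(r',V')$ as a function of $(\mathsf P,r',V')$, on the open set where $\mathsf P$ is positive and $V'$ is nonconstant. Only coordinate $(x,a)$ depends on the row $\mathsf P_{xa}$, and it is a nonconstant affine function of that row. The map is therefore a submersion.

By the parametric transversality theorem [8, §2.3], for almost every $\mathsf P$, zero is a regular value of $T_{\mathsf P,Z}$ restricted to nonconstant $V'$. Since $T_{\mathsf P,Z}$ is linear, it is then onto whenever its kernel contains a pair with nonconstant $V'$. There are finitely many sets $Z$, and $(r,V)$ lies in the kernel associated with its own zero set. □

### 4.2 Melo, Lopes and Ferreira Revisited

The features below are the moment curve, and the squared polynomial is the classical certificate that cyclic polytopes are neighborly [6]. For $\gamma=0$, this construction appears in [14, Proposition 2.5].

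Fix $O$ and a state $x_1\in O$. Give the pairs in $O\times\mathcal A$ distinct real labels $t(x,a)$, and put $t(y,a)=t(x_1,a)$ for $y\notin O$. Define

$$\mathcal L_m=\mathrm{span}\{t,t^2,\dots,t^{2m}\}.$$

This class depends on neither $\mathsf P$ nor $\gamma$.

**Theorem 4.** *The following statements hold for all demonstrations $\pi$ on $O$ of size at most $m$.*

*(i) For every $\mathsf P$ and $\gamma$, the set $\mathcal R_\pi\cap\mathcal L_m$ contains*

$$r_\pi=\prod_{(x,a)\in B}t(x,a)^2-\prod_{(x,a)\in B}\big(t-t(x,a)\big)^2 .$$

*(ii) If $O=\mathcal X$, then (2) holds for every $\mathsf P$ and $\gamma$, in $\mathcal L_m$ and in every class containing it.*

*(iii) For any $O$ and $\gamma$, (2) holds in $\mathcal L_m$ for almost every $\mathsf P$.*

**Proof:** (i) The reward $r_\pi$ is a polynomial in $t$ of degree at most $2m$ with no constant term. The negative of the second product is nonpositive. It vanishes exactly on $B_x$ at each observed state $x$, and on $B_{x_1}$ at each unobserved state. The first product is a constant. Thus (1) holds with constant $V$, and $r_\pi\in\mathcal R_\pi$.

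(ii) If $r\in\hat{\mathcal R}_\pi$, Lemma 1 gives $r+\varepsilon r_\pi\in\mathcal R_\pi$ for all $\varepsilon>0$. The opposite inclusion in (2) always holds, because $\hat{\mathcal R}_\pi$ is closed.

(iii) Let $r\in\hat{\mathcal R}_\pi\cap\mathcal L_m$. By Lemma 3, we may assume that its value is constant. Its greedy actions then maximize the immediate reward. At an unobserved state they coincide with those at $x_1$, and so include $B_{x_1}$. Lemma 1 again gives $r+\varepsilon r_\pi\in\mathcal R_\pi$. □

Taking the class of all rewards in (ii) recovers Theorem 3 of [15].

One more feature removes the dependence on $O$. Fix an action $a_0$. Put $t(x,a_0)=0$ for all $x$, give all other pairs distinct positive labels, and let

$$\mathcal L'_j=\mathrm{span}\{t,\dots,t^{2j+1}\}.$$

**Proposition 5.** *Let $\pi$ contain at most $j$ pairs whose action differs from $a_0$. Then $\mathcal L'_j$ fits $\pi$ for every $\mathsf P$ and $\gamma$. Identity (2) holds in $\mathcal L'_j$ for every $\mathsf P$ if $\pi$ is complete, and for almost every $\mathsf P$ otherwise.*

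**Proof:** Set $B_x=\{a_0\}$ at unobserved states. Let $t_i$ be the labels of the demonstrated pairs with action other than $a_0$. Solve

$$V(x)-\gamma\mathsf P_{xa_0}V=\mathbf 1[a_0\notin B_x],\qquad x\in\mathcal X.$$

Choose a polynomial $p$ of degree at most $j$, with $p(0)=0$, that takes the value $V(x)-\gamma\mathsf P_{xa}V$ at the label of each of those pairs. For large $\Lambda$, the reward

$$r^*=p(t)-\Lambda\,t\prod_i(t-t_i)^2$$

satisfies (1) with this $V$, and its greedy set is $B_x$ at every state. This proves existence, and Lemma 1 gives (2) for complete $\pi$.

For the last claim, Lemma 3 leaves only those $r\in\hat{\mathcal R}_\pi\cap\mathcal L'_j$ with constant value. The advantage of such an $r$ is a polynomial in $t$ of degree at most $2j+1$. If this polynomial vanishes at $0$, then $a_0$ is greedy everywhere, and Lemma 1 applies to $r+\varepsilon r^*$. Otherwise $Z$ consists of at most $2j+1$ pairs with distinct nonzero labels. Then $r$ is regular by interpolation, and Lemma 3(i) applies. □

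### 4.3 Analysis of Smaller Classes

Now let $\dim\mathcal L\le2m-1$. Every reward in $\mathcal L$ is a linear function of a feature vector $\phi(x,a)\in\mathbb R^{2m-1}$. Below, $C$ denotes constants that may change from line to line. In Lemmas 6 and 7 they depend only on $m$.

By (1), an action is greedy when its reward reaches a threshold determined by $V$. The coordinates of $V$ therefore act as extra parameters, which explains why (3) is so small. We shall see that random transitions create a margin around the thresholds, so that $V$ can be rounded to a grid. The rounding leaves one extra parameter, the scale of $V$. Lemma 7 removes it by measuring the scale at a single reference pair $z$.

**Lemma 6.** *Consider a family of at most $M$ vectors in $\mathbb R^{2m}$ and an integer $k\ge1$. At most $CM^{m-1}k^m$ of its $m$-tuples admit a linear functional that is positive on the tuple and nonnegative on at most $k$ members of the family.*

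**Proof:** If such a functional exists, fix one and call it $\lambda_0$. Let $E$ consist of the at most $k$ vectors where $\lambda_0\ge0$. Rescale the other vectors by positive factors so that they lie in the hyperplane $\lambda_0=-1$, which is a copy of $\mathbb R^{2m-1}$.

For any functional as in the statement, the positive vectors outside $E$ form a cut of size at most $k$. The tuple therefore lies in the union of $E$ and one of at most $CM^{m-1}$ containers. Each such union has at most $3k$ members. □

Let $Y$ be a family of at most $M$ points $\phi(y)\in\mathbb R^{2m-1}$, where $M\ge2$. Let $\mathcal Q$ be a finite set of real functions on $Y$. Call an $m$-tuple *$(\mathcal Q,k)$-prominent* if it lies in a cut $H$ with the following property: for every $z\in H$, there are $q\in\mathcal Q$ and an affine function $G$ of $\phi$ such that $G-G(z)q$ is positive on the tuple and nonnegative on at most $k$ members of $Y$.

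**Lemma 7.** *There are at most $C|\mathcal Q|\,M^{m-1}k^m\log^2M$ prominent tuples.*

**Proof:** Let $j<2M$ be the power of two with $j/2<|H|\le j$. Then $H$ lies in one of at most $C(M/j)^{m-1}$ containers $W$, with $|W|\le2j$.

There are at most $(M+1)^{2m}$ cuts. Each cut inside $W$ with more than $j/2$ members fills more than a quarter of $W$. By a union bound, some sample of $C\log M$ members of $W$ meets all these cuts, as in the usual construction of nets [7]. Fix such a sample for each $(j,W)$, and take $z$ to be a member of the sample that lies in $H$.

For fixed $(j,W,z,q)$, the number $G(y)-G(z)q(y)$ is the value of a linear functional at

$$(1,\phi(y))-q(y)\,(1,\phi(z))\in\mathbb R^{2m}.$$

Lemma 6, applied to these vectors for $y\in W$, allows at most $Cj^{m-1}k^m$ tuples. Summing over $q$, $z$, $W$ and the $O(\log M)$ values of $j$ gives the bound. □

We perturb the dynamics in the manner of smoothed analysis [22]. The idea that noise separates an optimum from its competitors is familiar in that setting [4]. Given any kernel $\mathsf P^0$ and any $\sigma\in(0,1]$, let

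$$\mathsf P=(1-\sigma)\mathsf P^0+\sigma\mathsf U,$$

where the rows of $\mathsf U$ are independent and uniform on $\Delta$.

**Theorem 8.** *Fix $\gamma\in(0,1)$, a set $O$ and a shape of size $m$. Let $\mathcal L$ be any class of dimension at most $2m-1$. It may depend on all these data and on $\mathsf P^0$ and $\sigma$, but not on $\mathsf U$. Draw $\pi$ uniformly among the demonstrations of the given shape, independently of $\mathsf U$.*

*(i) For every $\mathsf P^0$ and $\sigma$,*

$$\mathbb P[\mathcal L\text{ fits }\pi]\le C\,K^{-1/((m+1)(N+1))}.$$

*(ii) For $\sigma=1$,*

$$\mathbb P[\mathcal L\text{ fits }\pi]\le C\,\frac{(\log K)^{Nm+2m+2}}{K},$$

*and some class of dimension at most $2m-1$ attains probability at least $1/K$.*

*The constant $C$ depends only on $N$, $m$, $\gamma$ and $\sigma$.*

**Proof:** Write $\ell=\log K$. There are $\prod_x\binom K{|B_x|}\ge(K/m)^m$ demonstrations of the given shape. A uniform $p\in\Delta$ satisfies, for $0\le s\le1$,

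$$\mathbb P[p(y)\le s]\le Ns,\qquad \mathbb P[p(y)\ge1-s]=s^{N-1}. \tag{4}$$

*Reduction to nonconstant values.* Suppose that $\pi$ has a strict solution in $\mathcal L$ with constant value. Then $B$ is the set of maximizers of that reward on $O\times\mathcal A$, so it is a cut of size $m$. By the shallow cutting lemma, there are at most $CK^{m-1}$ such demonstrations. They contribute at most $C/K$ to the probability.

For any other fitted demonstration, rescale and shift a strict solution so that $\min V=0$ and $\max V=1$. The resulting reward $f$ is an affine function of $\phi$, and (1) gives $f\le1$. Put $g=1-V$, so that $0\le g\le1$ and $\max g=1$. Choose $y_0$ with $g(y_0)=0$, and define

$$\psi_V(x,a)=V(x)-\gamma(1-\sigma)\mathsf P^0_{xa}V-\gamma\sigma\in[-\gamma,1].$$

Equation (1) gives

$$f(x,a)\le\psi_V(x,a)+\gamma\sigma\,\mathsf U_{xa}g,\qquad\text{with equality on }B. \tag{5}$$

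In both parts we apply Lemma 7 with the cut $H=\{f>-1\}$, which contains the demonstrated pairs.

*Part (i).* Let $\kappa=K^{-1/((m+1)(N+1))}$ and $\varepsilon=\gamma\sigma\kappa/2$. By (4), the probability that some demonstrated row of $\mathsf U$ has an entry below $\kappa$ is at most $mN^2\kappa$. We count the remaining demonstrations.

Put $\tau=\psi_V+\varepsilon$. By (5), $f\ge\tau+\varepsilon$ on $B$. Also by (5), the set $\{f>\tau\}$ contains no pair with $\mathsf U_{xa}(y_0)\ge1-\kappa/2$, since such a pair has $\mathsf U_{xa}g\le\kappa/2$.

All possible functions $f-\tau$ lie in a space of dimension at most $2m+N$ that does not depend on $\mathsf U$. This space has at most $(NK+1)^{2m+N}$ positivity sets. Take $k=\lceil C\kappa^{1-N}\ell\rceil$. By (4) and a union bound, the following holds with probability at least $1-1/K$: for every $y_0$, each of these sets with more than $k$ members contains a pair with $\mathsf U_{xa}(y_0)\ge1-\kappa/2$. On this event, $|\{f>\tau\}|\le k$.

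Let $Y=O\times\mathcal A$ and $G=f+2$. For $z\in H$ we have $G(z)\in(1,3]$. The function

$$q^*=\frac{\tau+2+\varepsilon/2}{G(z)}$$

is Lipschitz in $(V,G(z))\in[0,1]^N\times[1,3]$, in the supremum norm and with an absolute constant. Hence a fixed set $\mathcal Q$ of size $C\kappa^{-N-1}$ contains a function $q$ within $\varepsilon/7$ of any such $q^*$. For this $q$,

$$\tau+2<G(z)q<\tau+2+\varepsilon.$$

Thus $G-G(z)q$ is positive on $B$, and it is nonnegative only where $f>\tau$. So the demonstrated pairs form a $(\mathcal Q,k)$-prominent tuple.

By Lemma 7, the number of these demonstrations is at most

$$C\kappa^{-N-1-m(N-1)}K^{m-1}\ell^{m+2}=C\kappa^{2m}K^m\ell^{m+2}.$$

Since $\kappa^{2m}\ell^{m+2}\le C\kappa$ and $1/K\le\kappa$, part (i) follows.

*Part (ii).* Now $\mathsf P=\mathsf U$ and $\psi_V(x,a)=V(x)-\gamma$. At a cost of $mN^2/K$ in probability, discard the demonstrations in which some demonstrated row has an entry below $1/K$.

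A *type* is a vector $u\in[1/K,1]^{\mathcal X}$ whose entries are integer powers of two. There are at most $C\ell^N$ types. With $e_y$ the point mass at $y$, put

$$\kappa(u)=\min_yu(y),\qquad D_u=\{p\in\Delta:u/2<p\le u\},\qquad D_{u,y}=\tfrac14D_u+\tfrac34e_y.$$

We claim that, with probability at least $1-1/K$, the following statements hold for all $x$, $u$ and $y$.

- **(E1)** At most $C\ell K\kappa(u)$ actions at $x$ have their row in $D_u$.
- **(E2)** If a cut of $(\phi(x,a))_{a\in\mathcal A}$ contains no action with row in $D_{u,y}$, then it contains at most $k=\lceil C\ell\rceil$ actions with row in $D_u$.

In (E1), the count is binomial with mean at most $NK\kappa(u)$, and $K\kappa(u)\ge1$. The claim follows from the Chernoff bound and a union bound.

For (E2), note that the volume of $D_{u,y}$ is $4^{1-N}$ times that of $D_u$. Fix a cut, and condition on which of its rows lie in $D_u\cup D_{u,y}$. Each of these rows independently misses $D_{u,y}$ with probability at most $(1+4^{1-N})^{-1}$. The cut therefore violates (E2) with probability at most $(1+4^{1-N})^{-k}$. There are at most $(K+1)^{2m}$ cuts at each state, so a union bound completes the claim.

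Assume (E1) and (E2). List the demonstrated pairs as $(x_i,a_i)$, $1\le i\le m$, where the list of states is fixed by the shape. Fix types $u_i$. We count the demonstrations in which each $a_i$ belongs to

$$Y_i=\{a:\mathsf P_{x_ia}\in D_{u_i}\}.$$

Write $\kappa_i=\kappa(u_i)$, and renumber so that $\kappa_m$ is the smallest. Put

$$\tau_i=V(x_i)-\gamma+\tfrac\gamma4\,u_i\cdot g,\qquad \varepsilon_i=\tfrac\gamma4\,\kappa_i.$$

We have $\mathsf P_{x_ia_i}g\ge u_i\cdot g/2$ and $u_i\cdot g\ge\kappa_i$. Hence (5) gives

$$-1<\tau_i<\tau_i+\varepsilon_i\le f(x_i,a_i)\le1. \tag{6}$$

Every $p\in D_{u_i,y_0}$ satisfies $p\cdot g\le u_i\cdot g/4$. So (5) and (E2) give

$$|\{a\in Y_i:f(x_i,a)>\tau_i\}|\le k. \tag{7}$$

Using (E1), split each $Y_i$ into $\kappa_i/\kappa_m$ blocks of size at most $C\ell K\kappa_m$. Choose one block for each $i$, and let $Y$ be their disjoint union. An action $a$ in block $i$ carries the point $\phi(x_i,a)$.

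Let $\mathcal Q$ consist of the functions that take a constant value $q_i$ on block $i$ and satisfy, for some power of two $b\in[\varepsilon_m/6,2]$,

$$q_m=0,\qquad q_i\in\frac{\varepsilon_i}{2b}\mathbb Z\quad\text{and}\quad|q_i|\le\frac4b\qquad(i<m).$$

Then $|\mathcal Q|\le C\ell\prod_{i<m}\kappa_i^{-1}$.

We show that a demonstrated tuple in the chosen blocks is $(\mathcal Q,mk)$-prominent. Given $z\in H$, choose $\theta\in\{\tau_m+\varepsilon_m/3,\ \tau_m+2\varepsilon_m/3\}$ with $|f(z)-\theta|\ge\varepsilon_m/6$. Put $G=f-\theta$. Let $b$ be the power of two with $b/2<|G(z)|\le b$, so that $b\in[\varepsilon_m/6,2]$.

For $i<m$, the multiples of $G(z)\varepsilon_i/(2b)$ are spaced at most $\varepsilon_i/2$ apart. We can therefore choose $q_i\in\frac{\varepsilon_i}{2b}\mathbb Z$ with

$$\tau_i<\theta+G(z)q_i<\tau_i+\varepsilon_i.$$

By (6), $|q_i|\le2/|G(z)|\le4/b$. The displayed inequalities also hold for $i=m$ with $q_m=0$. Thus $q\in\mathcal Q$. By (6), $G-G(z)q$ is positive on the tuple. By (7), it is nonnegative on at most $mk$ members of $Y$.

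Apply Lemma 7 and sum over the choices of blocks. The count for the fixed types is at most

$$C\prod_{i<m}\frac{\kappa_i}{\kappa_m}\cdot\ell\prod_{i<m}\frac1{\kappa_i}\cdot(\ell K\kappa_m)^{m-1}\,\ell^{m+2}=C\ell^{2m+2}K^{m-1}.$$

Summing over the at most $C\ell^{Nm}$ choices of types proves the upper bound.

Finally, by Proposition 5, the class $\mathcal L'_{m-1}$ fits every demonstration of size $m$ that uses $a_0$ somewhere. This event has probability at least $1/K$. □

Theorems 4 and 8 together determine the threshold. Fix $N$, $O$, a shape of size $m$ and any $\gamma\in(0,1)$. For all sufficiently large $K$, the least dimension of a class that satisfies (2) for all demonstrations of that shape and almost every $\mathsf P$ is **exactly $2m$**.

### 4.4 A Moderate Number of Actions

If one class must serve all dynamics and all discount factors, far fewer actions already force the same threshold. Let $\phi(x,a)\in\mathbb R^d$ be the features of $\mathcal L$, where $d=\dim\mathcal L$.

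A *dependence* is a nonzero function $c$ on $O\times\mathcal A$ with $\sum c=0$ and $\sum c\,\phi=0$. It is an *obstruction* if it has at most one positive entry at each state, and has entries of both signs at some state.

**Lemma 9.** *Let $c$ be an obstruction whose positive entries sum to one. Put $b(x)=\sum_ac(x,a)$, with $b=0$ outside $O$, and let $\beta=\sum_x b^+(x)$. Then $\beta<1$, and for every $\gamma\in(\beta,1)$ there is a kernel under which $\mathcal L$ fails to fit some deterministic demonstration on $O$.*

**Proof:** Cancellation at the state with both signs gives $\beta<1$. Take any $\nu\in\Delta$, and define the distributions

$$p^\pm=b^\pm/\gamma+(1-\beta/\gamma)\nu,$$

where $b^\pm$ are the positive and negative parts of $b$. Use the row $p^+$ at the pairs where $c>0$, and $p^-$ at all other pairs. Let $\pi$ be a deterministic demonstration that contains every pair where $c>0$.

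If $r\in\mathcal R_\pi\cap\mathcal L$, then (1) gives

$$0=\sum c\,r=b\cdot V-\gamma(p^+-p^-)\cdot V+\sum cA=\sum cA.$$

Every term of the last sum is nonnegative. A negative entry of $c$ at the state with both signs gives a positive term, which is a contradiction. □

The next proof adapts the Borsuk–Ulam proof of the van Kampen–Flores theorem [13]. That argument can produce dependences that are not obstructions, so we remove these first.

**Theorem 10.** *Let $|O|=n$ and $\dim\mathcal L<2n$. Assume that $K\ge4n$, or that $K\ge3$ and feature vectors taken from distinct observed states are always affinely independent. Then, for some $\mathsf P$ and $\gamma$, the class $\mathcal L$ fails to fit a deterministic demonstration on $O$.*

**Proof:** By Lemma 9, it suffices to find an obstruction. Suppose that none exists. Call a dependence *thin* if it has at most one nonzero entry at each state. We first select three actions at each observed state so that the selected pairs support no thin dependence. Under the second hypothesis, any selection works.

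Suppose instead that $K\ge4n$. Two thin dependences with the same sign vector in $\{+,0,-\}^O$ have the same support, since otherwise their difference is an obstruction. Both signs occur in every dependence, and $c$ and $-c$ have the same support. So thin dependences have at most $\binom nj(2^{j-1}-1)$ supports of size $j$. For independent uniform triples, the expected number of supports contained in the selection is at most

$$\sum_{j\ge1}\binom nj(2^{j-1}-1)\Big(\frac3K\Big)^j\le\frac12\big(e^{3n/K}-1\big)^2<1.$$

A suitable selection therefore exists.

Consider the unit vectors $v$ on the $3n$ selected pairs that sum to zero at each state. They form a sphere $S^{2n-1}$. Subtract from $v$ its median at each state. Then subtract the mean $\mu(v)$ of all $3n$ resulting entries, and call the result $c(v)$. The map $c$ is continuous and odd, and $\sum c(v)=0$. It never vanishes, because $v$ is nonconstant at some state.

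By the Borsuk–Ulam theorem, a continuous odd map from $S^{2n-1}$ to $\mathbb R^d$ with $d\le2n-1$ has a zero. Hence $\sum c(v)\phi=0$ for some $v$. Replacing $v$ by $-v$ if necessary, we may assume that $\mu(v)\ge0$.

If $\mu(v)>0$, then $c(v)$ has at least two negative entries at each state and has a positive entry somewhere. It is therefore an obstruction. If $\mu(v)=0$, then $c(v)$ has at most one entry of each sign at each state. Since it is not thin, it is again an obstruction. Both cases contradict our assumption. □

### 4.5 Perturbed Policies Revisited

Suppose that, on a set $S$ of states disjoint from $O$, the learner also observes $\pi(x,a)\propto e^{\eta Q^*(x,a)}$, where $Q^*=V+A$ and $\eta>0$ is known. As shown in [15], this prescribes

$$A(x,a)=\eta^{-1}\big(\ln\pi(x,a)-\max_b\ln\pi(x,b)\big),\qquad x\in S.$$

We add this requirement to the definitions of both $\mathcal R_\pi$ and $\hat{\mathcal R}_\pi$.

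**Proposition 11.** *Enlarge $\mathcal L_m$ by all rewards supported on $S\times\mathcal A$. The resulting class has dimension at most $2m+|S|K$, and it fits every such demonstration with $|B|\le m$ under every $\mathsf P$. Identity (2) holds in it for every $\mathsf P$ if $O\cup S=\mathcal X$, and for almost every $\mathsf P$ otherwise. Conversely, under any fixed $\mathsf P$, a class that realizes all perturbed observations on $S$ has dimension at least $|S|(K-1)$.*

**Proof:** By (1), changing the reward on $S\times\mathcal A$ can set the advantage there to any function with maximum zero at each state. The value and the other advantages are unaffected. Applying such a change to $r_\pi$ gives a strict solution.

For (2), first ignore the requirement on $S$. Repeat the proof of Theorem 4 in the enlarged class, using the version of $r_\pi$ whose advantage vanishes on $S$. Then reset the advantage of each approximating reward on $S$ to the prescribed one. These corrections tend to zero by continuity.

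For the converse, the piecewise linear map $r\mapsto\big(A(x,a)-A(x,a_0)\big)_{x\in S,\,a\ne a_0}$ must send the class onto $\mathbb R^{|S|(K-1)}$. □

## 5 A Simple Example

Let $\mathcal X=\{1,2\}$ and $\mathcal A=\{1,\dots,K\}$, with labels $t(x,a)=(x-1)K+a$. For the policy that takes action $i$ at state 1 and action $j$ at state 2, Theorem 4 gives, up to a constant, the reward

$$-(t-i)^2(t-K-j)^2.$$

Four features thus make each of the $K^2$ deterministic policies uniquely optimal, under all dynamics.

When $\gamma=0$, the three features in (3) suffice. However, they admit the obstruction with nonzero entries

$$c(1,K-1)=K,\qquad c(1,K)=-(K-1),\qquad c(2,\cdot)=-c(1,\cdot).$$

After normalization, $\beta=1/(2K-1)$. By Lemma 9, whenever $\gamma>1/(2K-1)$, some kernel leaves the policy $(K-1,K)$ without a strict solution in that class.

No other choice of three features avoids this. By Theorem 10, every choice fails in some MDP once $K\ge4$. By Theorem 8, under uniformly random dynamics and any fixed $\gamma>0$, every choice fits on average only $O(K\log^{10}K)$ of the $K^2$ policies.

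## 6 Concluding Remarks

The characterization of [15] needs only two features per demonstrated pair. With many actions, it fails almost completely when one feature is removed. The factor of two is caused by the dynamics: at $\gamma=0$, deterministic policies need only one feature per state and one more.

The constants in Theorem 8 depend on $N$ and $m$, so that theorem concerns large action sets. Theorem 10 covers $K\ge4n$, and all $K\ge3$ for features in general position. Some condition on $K$ is necessary. For $K=2$, the $N$-dimensional class of rewards that vanish on one action fits every complete demonstration, as one sees by solving (1) for $V$ along that action.

Three questions remain open. We have not determined the exact threshold for fixed $K$ and large $N$, nor for mixtures of optimal and perturbed observations. Nor have we determined it for features tailored to an exactly known kernel. In that case, for complete deterministic policies and $K\ge3$, it lies between $N+1$ and $2N$.
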